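# How Many Steering Angles Does Zermelo's Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A craft of unit speed steers by piecewise constant headings in a steady current of speed at most $V$, where $V\geqslant 1$. The current is incompressible, has bounded continuous derivatives, and has mean drift less than one. We show that any two points at distance $L$ can be joined using at most $C_dV\log(1+L)+O(1)$ headings, in a time that meets the sharp asymptotic bound known for arbitrary controls. Under a corresponding drift condition, a logarithmic bound also holds when the headings come from a finite set that positively spans the space.

For large $V$ the order $V\log L$ is attained by currents with zero mean drift. We prove this in every dimension $d\geqslant4$, and in dimension three for finite sets of headings. For planar currents and for periodic currents, under the same assumptions, a bounded number of headings suffices. Sharpness in dimension three with unrestricted headings remains open.

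**Mathematics Subject Classifications (2020).** 93B05, 49N90, 90C31, 42B20.

**Key words:** Zermelo's navigation problem, steering angle, feasible set, number of switchings, incompressible flow.

## 1. Introduction

A craft moves in $R^d$, $d\geqslant2$, with velocity $\theta$ relative to a steady current $W$:

$$\dot x=W(x)+\theta .$$

Denote the flow of this equation by $\phi_\theta^t$. Suppose that the craft holds steering vectors $\theta^1,\dots,\theta^n$, taken from a set $\Theta$, for times $t_1,\dots,t_n$. Zermelo's problem [11] of going from $a$ to $b$ in least time then becomes the program

$$(Z_n)\qquad
\begin{aligned}
\text{Min}\quad & t_1+\dots+t_n\\
\text{s.t.}\quad & \phi_{\theta^n}^{t_n}\circ\dots\circ\phi_{\theta^1}^{t_1}(a)=b,\\
& t_j\geqslant0,\quad \theta^j\in\Theta,\quad j=1,\dots,n.
\end{aligned}$$

Each of the $n$ stretches is called a *leg*. When $\Theta$ is the unit sphere we speak of *free steering*.

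Zlobec [12] studies a single leg in a uniform current twice as fast as the craft, with a ball as the target. That program is convex once the steering angles are frozen. He solves it in dimensions two and three, and names time-dependent steering as a possible extension. In a uniform current nothing is gained by a second leg (Example 2.2). In a strong nonuniform current, however, a craft with a fixed heading may circle in an eddy forever. This suggests a question that precedes any test of optimality: *how many steering vectors must be frozen before $(Z_n)$ has a feasible point?*

Let $N(L)$ be the least $n$ for which $(Z_n)$ is feasible whenever $|a-b|\leqslant L$. Assume that $W$ is incompressible with bounded continuous derivatives, that $|W|\leqslant V$ with $V\geqslant1$, and that its mean drift $\Delta$ (Definition 2.1) is less than one. For free steering we obtain the following answers.

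- In every dimension, $N(L)\leqslant C_dV\log(1+L)+O(1)$. For each $\varepsilon>0$, such a number of legs suffices even if the travel time is limited to $\big(\frac1{1-\Delta}+\varepsilon\big)L+O(1)$. The $O(1)$ terms depend on $W$ and $\varepsilon$ (Theorem 5.1).
- If $d=2$, or if $W$ is periodic, then $N(L)$ is bounded (Theorems 6.1 and 6.2).
- If $d\geqslant4$ and $V\geqslant20$, some smooth current with $\Delta=0$ has $N(L)\geqslant\frac{V}{280}\log L$ (Theorem 7.2).

The upper bounds are proved for general steering sets. For finite steering sets the lower bound of order $V\log L$ holds already in dimension three (Theorem 7.3). We do not settle sharpness for free steering in dimension three.

The closest earlier work is that of Burago, Ivanov and Novikov [3, 4]. They proved that a slow craft can reach every point of a bounded incompressible current with small mean drift. The above time bound is theirs [4, Corollary 1.3], for measurable controls, and they also allow the current to depend on time. Kryzhevich and Stepanov [8, 9] gave a dynamical approach and constructed piecewise continuous controls. These theorems do not bound the number of changes of heading, and repeating a local manoeuvre gives only a bound proportional to $L$. To our knowledge, the bounds on $N(L)$ listed above have not appeared before.

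Sections 3 and 4 prepare the upper bound. One more leg multiplies the reachable volume by at least $1+c/V$, and two sets of positive density at a large scale are a bounded number of legs apart. These facts are combined in Section 5. Planar and periodic currents are treated in Section 6, and the lower bounds in Section 7.

Several of our tools are borrowed. Volume growth of reachable sets is used in [3, 4], and a related isoperimetric argument for periodic currents in [5]. The isoperimetric inequality applies there because the heading may change at every instant. We replace it by a singular integral argument that goes back to Allard's constancy lemma [1] and to De Philippis and Rindler [6]; a quantitative form is given by Bate and Weigt [2]. Lemma 3.2 is a uniform version of a familiar argument of Krener [7].

## 2. Currents and Routes

We write $|A|$ for the volume of a set $A$, and $1_A$ for its indicator function.

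DEFINITION 2.1. A *current* is a $C^1$ vector field $W$ on $R^d$ such that

$$\operatorname{div}W=0,\qquad |W|\leqslant V,\qquad \|DW\|\leqslant K$$

for some constants $V,K\geqslant1$. Following [4], its *mean drift* is

$$\Delta=\inf_{\ell>0}\ \sup_{x\in R^d}\Big|\,\ell^{-d}\int_{x+[0,\ell]^d}W\,\Big|. \tag{2.1}$$

A *steering set* is a compact subset $\Theta$ of the closed unit ball whose convex hull contains the origin in its interior. The radius of the largest ball about the origin contained in that hull is denoted by $\rho$.

A *route* is a finite succession of legs, and its *duration* is the sum of their times. ■

Free steering has $\rho=1$. The flows $\phi^t_\theta$ are defined for all times, preserve volume, and move points at speed at most $2V$. A route for $(W,\Theta)$, run backwards, is a route for $(-W,-\Theta)$, and this pair has the same $V,K,\Delta$ and $\rho$.

EXAMPLE 2.2. (i) Let $W$ be constant and the steering free. A route of duration $t$ from $a$ to $b\neq a$ gives $b-a=t(W+\bar\theta)$ with $|\bar\theta|\leqslant1$. For some $\lambda\geqslant1$ we have $\lambda(W+\bar\theta)=W+\theta$ with $|\theta|=1$. Hence one leg reaches $b$ in time $t/\lambda$.

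(ii) Let $\sup|W|<1$ and the steering be free. Then one leg joins any two points. Otherwise the maps

$$\theta\to\frac{\phi^t_\theta(a)-b}{|\phi^t_\theta(a)-b|},\qquad t\geqslant0,$$

would form a homotopy of maps of the sphere. The first map is constant. For large $t$ we have $|\phi^t_\theta(a)-b-t\theta|<t$, so the map has degree one, a contradiction.

(iii) For any steering set there is a unit vector $e$ with $\theta\cdot e\leqslant\rho$ on $\Theta$. In the current $W=-\rho e$, which has $\Delta=\rho$, no route increases $x\cdot e$. Thus our assumption $\Delta<\rho$ cannot be relaxed to $\Delta\leqslant\rho$. ■

Three tools will be used repeatedly. First, fix affinely independent vectors $u_0,\dots,u_d\in\Theta$. There are numbers $c_{ij}$ with $\sum_jc_{ij}=0$ and $\sum_jc_{ij}u_j=e_i$, the $i$th coordinate vector. Hence

$$e_i=\sum_{j=0}^dc_{ij}\,(W(x)+u_j)\quad\text{for every }x. \tag{2.2}$$

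Second, for a bounded measurable function $g$,

$$\operatorname{div}\big(g\,(W+\theta)\big)=\lim_{h\downarrow0}\frac{g-g\circ\phi_\theta^{-h}}{h} \tag{2.3}$$

in the sense of distributions. To see this, integrate against a test function and use preservation of volume to transfer the flow to that function.

The third tool is standard.

LEMMA 2.3. *Let $f$ be a bounded measurable function on $R^q$, $q\geqslant2$, such that*

$$\partial_if=\nu_i+\operatorname{div}F_i,\qquad i=1,\dots,q.$$

*Here the $\nu_i$ are finite signed measures, the $F_i$ are bounded vector fields, and $f,\nu_i,F_i$ have compact support. Then $f=P+Q$, where*

$$P=\sum_ik_i*\nu_i,\qquad k_i(x)=c_q\,x_i/|x|^q,$$

*and*

$$\|Q\|_2\leqslant C_q\sum_i\|F_i\|_2,\qquad \big|\{|Q|\geqslant\tfrac12\}\big|\leqslant C_q\sum_i\|F_i\|_1 .$$

*Proof.* Take for $(k_i)$ the gradient of the fundamental solution of the Laplacian. Then

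$$f=\sum_ik_i*\partial_if=P+\sum_{i,j}(\partial_jk_i)*F_{ij}.$$

Convolution with $\partial_jk_i$ is the Fourier multiplier $\xi_i\xi_j/|\xi|^2$. By the Calderón–Zygmund theorem [10, Chapter II], it is bounded on $L^2$ and of weak type $(1,1)$. ■

## 3. Growth of Reachable Sets

No assumption on the mean drift is needed in this section. For a compact set $A$ and $T>0$, put

$$A^T=\{\phi_{u_j}^t(x):\ x\in A,\ 0\leqslant t\leqslant T,\ 0\leqslant j\leqslant d\}.$$

This is a compact set containing $A$, and all its points are one leg away from $A$.

THEOREM 3.1. *There is $c\in(0,1]$, depending only on $\Theta$, such that for every current, every compact set $A$ and every $T>0$,*

$$|A^T\setminus A|\geqslant\frac{c\,|A|}{V+|A|^{1/d}/T}. \tag{3.1}$$

*Proof.* Write $E=A^T\setminus A$. Fix $j$, abbreviate $\phi^t=\phi^t_{u_j}$, and put $S(t)=\bigcup_{0\leqslant t'\leqslant t}\phi^{t'}(A)$. Define

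$$\tau(x)=\inf\{t\geqslant0:\phi^{-t}(x)\in A\},\qquad g_j=\max\{0,\,1-\tau/T\},$$

with $\inf\emptyset=\infty$. Then $g_j=1$ on $A$ and $g_j=0$ outside $S(T)$.

Since $\tau(x)\leqslant\tau(\phi^{-h}(x))+h$, the function $g_j\circ\phi^{-h}-g_j$ is at most $h/T$. It is nonpositive on $A$ and outside $S(T+h)$. Its integral is zero, because the flow preserves volume. Therefore

$$\|g_j\circ\phi^{-h}-g_j\|_1\leqslant\frac{2h}{T}\,|S(T+h)\setminus A|.$$

As $h\downarrow0$, the compact sets $S(T+h)$ decrease to $S(T)\subset A^T$. By (2.3),

$$\mu_j=\operatorname{div}\big(g_j(W+u_j)\big)$$

is a signed measure of total variation at most $2|E|/T$.

Now $1_A=g_j-g_j1_E$ for every $j$. So (2.2) gives $\partial_i1_A=\nu_i+\operatorname{div}F_i$, with

$$\nu_i=\sum_jc_{ij}\mu_j,\qquad F_i=-\sum_jc_{ij}\,g_j1_E\,(W+u_j).$$

With constants $C$ depending only on $\Theta$, we have $\|\nu_i\|\leqslant C|E|/T$ and $\|F_i\|_1\leqslant CV|E|$.

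Write $1_A=P+Q$ as in Lemma 2.3. Among sets of a given volume, the integral of $|x-y|^{1-d}$ with respect to $x$ is largest on a ball centred at $y$. Hence $\int_A|x-y|^{1-d}dx\leqslant C|A|^{1/d}$, and

$$\int_A|P|\leqslant C|A|^{1/d}|E|/T.$$

At almost every point of $A$, either $|P|\geqslant\frac12$ or $|Q|\geqslant\frac12$. We conclude that

$$|A|\leqslant2\int_A|P|+\big|\{|Q|\geqslant\tfrac12\}\big|\leqslant C\big(|A|^{1/d}/T+V\big)|E|.\qquad■$$

To start the growth we need a set of positive volume.

LEMMA 3.2. *There is $v_0\in(0,1]$, depending only on $\Theta,V,K$, with the following property. From every point $a$, routes with $d$ legs and duration at most one reach a compact set of volume at least $v_0$.*

*Proof.* By (2.2) and the Cauchy–Binet formula, some $d$ of the vectors $W(a)+u_j$ form a matrix $M$ with $|\det M|$ bounded below in terms of $\Theta$. Its columns have length at most $2V$. So its least singular value is at least some $\lambda_0=\lambda_0(\Theta,V)>0$.

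Let $\Phi(t_1,\dots,t_d)$ be the end of the route from $a$ that uses these $d$ steering vectors in turn. The derivative $\partial\Phi/\partial t_j$ is the velocity at the end of the $j$th leg, transported by the differentials of the later flows. By Gronwall's inequality there is $\delta=\delta(\Theta,V,K)\leqslant1/d$ such that $\|D\Phi-M\|\leqslant\lambda_0/2$ on $[0,\delta]^d$. On this cube $\Phi$ is injective and $|\det D\Phi|\geqslant(\lambda_0/2)^d$. Its image has volume at least $(\delta\lambda_0/2)^d$. ■

COROLLARY 3.3. *There are constants $C_1=C_1(\Theta)$ and $C_2=C_2(\Theta,V,K)$ with the following property. For every point $a$ and every $r\geqslant1$, routes from $a$ with at most $C_1V\log r+C_2$ legs and duration at most $C_1r$ reach a compact set of volume at least $r^d$.*

*Proof.* Put

$$\kappa=1+\frac{c}{2V},\qquad v_k=\kappa^kv_0,\qquad T_k=\frac{v_k^{1/d}}{V}.$$

Let $A_0$ be the set from Lemma 3.2, and let $A_{k+1}=A_k^{T_k}$. The right-hand side of (3.1) increases with $|A|$. Hence $|A_k|\geqslant v_k$ by induction.

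Let $n$ be the first index with $v_n\geqslant r^d$, so that $v_n\leqslant2r^d$. Since $\log\kappa\geqslant c/(4V)$,

$$n\leqslant1+\frac{4V}{c}\log\frac{r^d}{v_0},\qquad
\sum_{k<n}T_k\leqslant\frac{v_n^{1/d}}{V(\kappa^{1/d}-1)}\leqslant\frac{8d}{c}\,r .$$

Every point of $A_n$ is reached with $d+n$ legs, in time at most $1+8dr/c$. ■

## 4. Joining Large Sets

Corollary 3.3 gives a large set reachable from $a$. Applied backwards, it gives a large set from which $b$ is reachable. We now join two such sets, and here the mean drift enters.

THEOREM 4.1. *Consider a current and a steering set with $\sigma=\rho-\Delta>0$. For every $\eta>0$ there is an integer $n_0$ with the following property. Let $R\geqslant n_0$, and let $A,B$ be compact sets such that*

$$|A|,|B|\geqslant\eta R^d,\qquad |x-y|\leqslant R\quad\text{for all }x\in A,\ y\in B.$$

*Then some route from a point of $A$ to a point of $B$ has at most $n_0$ legs and duration at most $(1/\sigma+\eta)R$.*

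*Proof.* Suppose that, for some $\eta$, every choice $n_0=m$ fails, with a counterexample $R_m,A_m,B_m$.

(Rescaling:) Choose $z_m\in A_m$, move it to the origin, and divide lengths and times by $R_m$. The current becomes $W_m(x)=W(z_m+R_mx)$. The rescaled sets, still denoted by $A_m,B_m$, lie in the ball $|x|\leqslant2$ and have volume at least $\eta$. Every point of $A_m$ is within distance one of every point of $B_m$. No route from $A_m$ to $B_m$ has at most $m$ legs and duration at most $T=1/\sigma+\eta$.

Along a subsequence, $W_m$, $1_{A_m}$ and $1_{B_m}$ converge weak-$*$ in $L^\infty$, to $\bar W$, $\alpha$ and $\beta$. For fixed $\ell$, the moving averages of $W_m$ over cubes of side $\ell/R_m$ also converge weak-$*$ to $\bar W$, since $\ell/R_m\to0$. By (2.1),

$$|\bar W|\leqslant\Delta\quad\text{a.e.},\qquad\operatorname{div}\bar W=0. \tag{4.1}$$

(A leg that adds little:) Put $\Omega=R^d\times(0,T)$. Let $D_{m,j}$ be the set of $(x,t)\in\Omega$ such that $x$ is reached from $A_m$ with at most $j$ legs in time at most $t$. These sets are closed in $\Omega$, increase with $j$, and lie in one bounded set. Hence there is $j_m<m$ such that

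$$E_m=D_{m,j_m+1}\setminus D_{m,j_m}$$

has volume $O(1/m)$.

Let $\chi_m$ be the indicator of $D_{m,j_m}$. For $\theta\in\Theta$, define $\chi_m^\theta$ in the same way, but allow one further, final leg with steering vector $\theta$. Then

$$0\leqslant\chi_m^\theta-\chi_m\leqslant1_{E_m}. \tag{4.2}$$

The function $\chi_m$ is nondecreasing in $t$. The function $\chi_m^\theta$ is nondecreasing along the flow of $(W_m+\theta,1)$, because the final leg can be prolonged. The space-time version of (2.3) gives

$$\partial_t\chi_m\geqslant0,\qquad
\mu_m^\theta:=\partial_t\chi^\theta_m+\operatorname{div}_x\big(\chi_m^\theta(W_m+\theta)\big)\geqslant0. \tag{4.3}$$

These nonnegative distributions are measures. They are sums of derivatives of uniformly bounded functions. Testing against a cutoff shows that their masses on each compact subset of $\Omega$ are bounded uniformly in $m$.

(Compactness:) From (2.2), (4.2) and $\sum_jc_{ij}=0$ we obtain

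$$\partial_{x_i}\chi_m=\sum_jc_{ij}\mu_m^{u_j}+\operatorname{div}_{x,t}G_{m,i},\qquad |G_{m,i}|\leqslant CV\,1_{E_m}. \tag{4.4}$$

Let $\zeta\in C_c^\infty(\Omega)$. By (4.3) and (4.4), Lemma 2.3 applies to $\zeta\chi_m$ in $R^{d+1}$. The measures in that lemma have bounded total variation, the vector fields tend to zero in $L^2$, and all are supported in one compact set.

Thus $\zeta\chi_m=P_m+Q_m$ with $Q_m\to0$ in $L^2$. The $P_m$ are sums of convolutions of fixed locally integrable kernels with these measures. By the Kolmogorov–Riesz criterion they are precompact in $L^1_{\rm loc}$. A diagonal subsequence of $\chi_m$ therefore converges in $L^1(\Omega)$ to a function $\chi$ with values in $\{0,1\}$. By (4.3) and (4.4), the first derivatives of $\chi$ are locally finite measures.

(The limit inequality:) By (4.2), $\chi_m^\theta\to\chi$ in $L^1$. Since this convergence is strong, $\chi_m^\theta W_m\to\chi\bar W$ as distributions. So

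$$\partial_t\chi+\theta\cdot\nabla_x\chi+\operatorname{div}_x(\chi\bar W)\geqslant0$$

for every $\theta\in\Theta$. By convexity, the same holds whenever $|\theta|\leqslant\rho$.

For a mollification $\chi^\epsilon$ of $\chi$, (4.1) gives

$$\operatorname{div}_x(\chi^\epsilon\bar W)=\bar W\cdot\nabla_x\chi^\epsilon\leqslant\Delta|\nabla_x\chi^\epsilon|.$$

In the limit, $\operatorname{div}_x(\chi\bar W)\leqslant\Delta|\nabla_x\chi|$. Hence

$$\partial_t\chi+\Delta|\nabla_x\chi|\geqslant-\theta\cdot\nabla_x\chi\quad\text{for }|\theta|\leqslant\rho .$$

Take densities with respect to $|\partial_t\chi|+|\nabla_x\chi|$, and then the supremum over a countable dense set of $\theta$. This yields $\partial_t\chi\geqslant\sigma|\nabla_x\chi|$. So $\chi$ is nondecreasing in each direction $(v,1)$ with $|v|\leqslant\sigma$. In particular, for every $|h|\leqslant1$,

$$\chi(x+h,\,t+1/\sigma)\geqslant\chi(x,t)\quad\text{for a.e. }(x,t)\in R^d\times(0,\eta). \tag{4.5}$$

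(Contradiction:) On $\Omega$ we have $1_{A_m}(1-\chi_m)=0$ and $1_{B_m}\chi_m=0$. In the limit, $\alpha(1-\chi)=0$ and $\beta\chi=0$. By (4.5), for each $|h|\leqslant1$ the product $\alpha(x)\beta(x+h)$ vanishes for almost every $x$.

But $1_{A_m}(x)1_{B_m}(y)$ converges weak-$*$ to $\alpha(x)\beta(y)$ on $R^{2d}$. Therefore

$$0=\iint_{|x-y|\leqslant1}\alpha(x)\beta(y)\,dx\,dy=\lim_m|A_m|\,|B_m|\geqslant\eta^2,$$

which is impossible. ■

## 5. The Logarithmic Bound

We can now bound the number of legs and the optimal value of $(Z_n)$ at the same time.

THEOREM 5.1. *Let $d\geqslant2$. For every steering set $\Theta$ there is a constant $C_\Theta$ with the following property. Consider a current with $\Delta<\rho$, and let $\varepsilon>0$. Then there is $C=C(W,\Theta,\varepsilon)$ such that any two points at distance $L$ are joined by a route with at most*

$$C_\Theta V\log(1+L)+C$$

*legs and with duration at most*

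$$\Big(\frac1{\rho-\Delta}+\varepsilon\Big)L+C .$$

*Proof.* Take $C_1,C_2$ from Corollary 3.3, large enough to serve both $\Theta$ and $-\Theta$. Put $\sigma=\rho-\Delta$. Choose $\delta\in(0,1]$ so small that, with $M=1+4VC_1\delta$,

$$2C_1\delta+(1/\sigma+\delta)M\leqslant1/\sigma+\varepsilon. \tag{5.1}$$

Let $\eta=(\delta/M)^d\leqslant\delta$, and let $n_0$ be given by Theorem 4.1. For points $a,b$ at distance $L$, put

$$L'=\max\{L,\,n_0,\,1/\delta\},\qquad r=\delta L',\qquad R=ML'.$$

Corollary 3.3 gives a compact set $A$ reached from $a$. Applied to $(-W,-\Theta)$, it gives a compact set $B$ from every point of which $b$ is reached. Both have volume at least $r^d=\eta R^d$. They lie within distance $2VC_1r$ of $a$ and $b$, respectively, so $|x-y|\leqslant R$ on $A\times B$.

Theorem 4.1 now joins a point of $A$ to a point of $B$. The resulting route from $a$ to $b$ has at most $2C_1V\log L'+2C_2+n_0$ legs. By (5.1), its duration is at most $(1/\sigma+\varepsilon)L'$. Since $n_0$ and $\delta$ do not depend on $a$ and $b$, the theorem holds with $C_\Theta=2C_1$. ■

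*Remarks.* (i) The coefficient of the logarithm depends on the current only through its speed. The derivative bound and the mean drift affect only the additive constant. That constant comes from a compactness argument and is not explicit.

(ii) The factor $1/(\rho-\Delta)$ cannot be lowered, as the current $W=-\Delta e$, with $e$ from Example 2.2(iii), shows. In a favourable current faster routes may exist. We do not claim that few legs come close to the least possible time in every current.

## 6. Planar and Periodic Currents

The logarithm is spent entirely on growing a point into a set of positive density. In two cases this cost can be avoided. Neither theorem in this section includes a bound on the duration.

### 6.1. The Plane

THEOREM 6.1. *If $d=2$ and $\Delta<\rho$, then $N(L)$ is bounded.*

*Proof.* Let $J$ be the rotation through a right angle. There is a $C^2$ stream function $H$ with $W=J\nabla H$. Put $H_\theta(x)=H(x)-J\theta\cdot x$, so that

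$$W+\theta=J\nabla H_\theta,\qquad|\nabla H_\theta|\leqslant2V.$$

By Sard's theorem, almost every value of $H_\theta$ is regular. Each component of a regular level set is a single trajectory. It is either a closed curve or a properly embedded line, and it divides the plane into two regions.

(A long arc:) Fix $\Delta'\in(\Delta,\rho)$. By (2.1), for some $\ell$ the moving average of $H$ over squares of side $\ell$ is $\Delta'$-Lipschitz. It differs from $H$ by at most $2V\ell$. Hence

$$|H(x)-H(y)|\leqslant\Delta'|x-y|+4V\ell .$$

Choose $\theta\in\Theta$ with $|\theta|\geqslant\rho$, and put $e=-J\theta/|\theta|$. There is then $r_0$, independent of $a$, such that $H_\theta(a+se)-H_\theta(a)$ exceeds $1$ for $s\geqslant r_0$ and is below $-1$ for $s\leqslant-r_0$.

Take a value within distance one of $H_\theta(a)$ that is regular both for $H_\theta$ and for its restriction to the line through $a$ in direction $e$. The level set crosses this line transversally an odd number of times, always within distance $r_0$ of $a$. A closed curve crosses it an even number of times. So some crossing point $a'$ lies on a properly embedded line, and its forward trajectory is unbounded.

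By Theorem 5.1, $a'$ is reached from $a$ with a bounded number of legs. Given any $r>0$, one more leg reaches every point of an arc $\Gamma$ that runs inside the disc $|x-a'|\leqslant r$ from $a'$ to a point $a''$ on its boundary.

(Sweeping out an area:) On $\Theta$, the function $\theta\to J\theta\cdot(a''-a')$ takes a value at least $\rho r$ and a value at most $-\rho r$. So we can choose a new $\theta\in\Theta$ with

$$|H_\theta(a'')-H_\theta(a')|\geqslant\rho r.$$

Let $I$ be the interval of length $\rho r/3$ centred midway between $H_\theta(a')$ and $H_\theta(a'')$. Let $w\in I$ be a regular value. The level set $\{H_\theta=w\}$ avoids the open discs of radius $r_1=\rho r/(6V)$ about $a'$ and $a''$.

A transversal path from $a'$ to $a''$ crosses this level set an odd number of times. Hence one of its components separates the two points, and therefore meets $\Gamma$. If that component is closed, it surrounds one of the two discs, so its length exceeds $r_1$. In either case, a trajectory on it does not repeat itself within the time $\tau=r_1/(2V)$.

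Put $A=\bigcup_{0\leqslant t\leqslant\tau}\phi_\theta^t(\Gamma)$. Along a trajectory, $ds/|\nabla H_\theta|$ is the element of time. The coarea formula gives

$$|A|\geqslant\int_I\Big(\int_{A\cap\{H_\theta=w\}}\frac{ds}{|\nabla H_\theta|}\Big)dw\geqslant\frac{\rho r}{3}\,\tau=\frac{\rho^2r^2}{36V^2}.$$

The set $A$ lies within distance $r_0+2r$ of $a$. It is reached with a number of legs bounded independently of $a$ and $r$.

(Conclusion:) The same construction, applied backwards from $b$, gives a set $B$. Let $\eta=\rho^2/(900V^2)$, take $n_0$ from Theorem 4.1, and choose $r\geqslant|a-b|+2r_0+n_0$. That theorem, with $R=5r$, joins $A$ to $B$ with at most $n_0$ legs. ■

### 6.2. Periodic Currents

THEOREM 6.2. *Let $d\geqslant2$. If $W$ is periodic with respect to a lattice of full rank and $\Delta<\rho$, then $N(L)$ is bounded.*

*Proof.* The mean $\bar W$ of $W$ satisfies $|\bar W|\leqslant\Delta<\rho$. Fix $\theta\in\Theta$ and apply Birkhoff's ergodic theorem on the torus. The asymptotic velocity $\lim_{t\to\infty}\phi^t_\theta(x)/t$ exists for almost every $x$, and its mean is $\bar W+\theta$.

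The closed convex hull of all asymptotic velocities thus contains $\bar W+\operatorname{conv}\Theta$, a neighbourhood of the origin. So there are finitely many trajectories $\gamma_1,\dots,\gamma_k$, each with constant steering, whose asymptotic velocities $v_1,\dots,v_k$ positively span $R^d$. Writing each $\pm e_i$ as a nonnegative combination of them, we obtain continuous functions $t_j$ on $R^d$ with

$$0\leqslant t_j(h)\leqslant C|h|,\qquad\sum_jt_j(h)v_j=h.$$

The continuous map

$$\Psi(h)=\sum_j\big[\gamma_j(t_j(h))-\gamma_j(0)\big]$$

satisfies $|\Psi(h)-h|=o(|h|)$ at infinity. Hence $h\to h-\Psi(h)+b-a$ maps a large ball into itself. Brouwer's theorem gives $h$ with $\Psi(h)=b-a$.

Put $p_0=a$ and $p_j=p_{j-1}+\gamma_j(t_j(h))-\gamma_j(0)$, so that $p_k=b$. Let $D$ be the diameter of a period cell. Some lattice translate of the leg $\gamma_j|_{[0,t_j(h)]}$ starts within $D$ of $p_{j-1}$ and ends within $D$ of $p_j$. These $k$ legs leave $k+1$ gaps, each of length at most $2D$. Theorem 5.1 closes each gap with a bounded number of legs. ■

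## 7. Currents That Require Many Legs

We will surround the origin with nested walls of rotating water, placed so that one leg can pass only a few of them. A thick wall rotating in one sense has a large mean drift, so the sense must alternate on a fixed scale. The rotation then fades wherever it changes sign, and the craft could slip through there. For this reason each wall has two layers, whose weak places cannot both be used in one crossing.

### 7.1. Walls

LEMMA 7.1. *Let $\Pi$ be a two-dimensional subspace of a Euclidean space. Let $J$ rotate $\Pi$ through a right angle and vanish on $\Pi^\perp$. Suppose that $p(t)\neq0$ solves*

$$\dot p=\pm\Lambda\frac{Jp}{|p|}+\theta$$

*on an interval, with a fixed sign, where $\Lambda>1$, $\theta\in\Pi$ and $|\theta|\leqslant1$. Then the ratio of any two values of $|p(t)|$ is at most $(\Lambda+1)/(\Lambda-1)$.*

*Proof.* We have $p\cdot Jp=0$, $\theta\cdot J\theta=0$ and $J\theta\cdot Jp=\theta\cdot p$. Differentiation shows that $\pm\Lambda|p|-J\theta\cdot p$ is constant. Its absolute value lies between $(\Lambda-1)|p|$ and $(\Lambda+1)|p|$. ■

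Given $\Lambda>1$, put

$$s(p)=\frac{\Lambda-1}{2}\log|p| .$$

For $l=1,2,\dots$, the $l$th *wall* is the shell $\{4l\leqslant s\leqslant4l+3\}$. Its first *layer* is $\{4l\leqslant s\leqslant4l+1\}$, and its second is $\{4l+2\leqslant s\leqslant4l+3\}$. The outer and inner radii of a layer have the ratio

$$e^{2/(\Lambda-1)}>\frac{\Lambda+1}{\Lambda-1}. \tag{7.1}$$

So a solution of the equation in Lemma 7.1 cannot cross a layer.

Fix a smooth function $\psi:R\to[0,1]$, equal to one on $[0,1]$ and supported in $(-\frac12,\frac32)$. Define

$$b_{1,l}(p)=\psi(s(p)-4l),\qquad b_{2,l}(p)=\psi(s(p)-4l-2),$$

with value zero at $p=0$. These functions have disjoint supports, vanish for $|p|\leqslant1$, and have gradients bounded by $C\Lambda/|p|$. The function $b_{i,l}$ equals one on the $i$th layer of the $l$th wall, and vanishes on all other walls.

### 7.2. Arbitrary Steering

THEOREM 7.2. *Let $d\geqslant4$ and $V\geqslant20$. There is a smooth current with $|W|\leqslant V$ and $\Delta=0$ such that, for every steering set,*

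$$N(L)\geqslant\frac{V}{280}\log L\qquad\text{for all }L\geqslant1.$$

*Proof.* Write points as $(x,y,z)\in R^2\times R^2\times R^{d-4}$. Let $J$ be the rotation of $R^2$ through a right angle, and put $\Lambda=V/10\geqslant2$.

(Motion in $y$:) Choose a smooth function $\omega$ with values in $[0,1]$, equal to one on $[\frac15,\frac25]$ and supported in $(0,\frac12)$. Let $Y$ be the $\mathbb Z^2$-periodic field given on $[-\frac12,\frac12]^2$ by

$$Y(y)=4\,\omega(|y|)\frac{Jy}{|y|}.$$

It is smooth, divergence free and of mean zero. Put

$$D_1=\{y:\operatorname{dist}(y,\mathbb Z^2)<\tfrac15\},\qquad D_2=\{y:\operatorname{dist}(y,\mathbb Z^2)>\tfrac25\}.$$

A path between these sets must cross a ring on which $\omega=1$ and whose radii have ratio $2>5/3$. By Lemma 7.1, with rotation speed $4$, no solution of $\dot y=Y(y)+\theta''$ with constant $|\theta''|\leqslant1$ meets both $D_1$ and $D_2$.

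Within a period cell the two sets have areas $\pi/25$ and $1-4\pi/25$. Both exceed $1/9$. Hence there are smooth periodic functions $a_1,a_2:R^2\to[-8,1]$, of mean zero, with $a_i=1$ outside $D_i$.

(The current:) Place the walls in the $x$-plane and define

$$W(x,y,z)=\Big(\Lambda\sum_{l\geqslant1}\sum_{i=1}^2a_i(y)\,b_{i,l}(x)\frac{Jx}{|x|},\ \ Y(y),\ \ 0\Big).$$

This field is smooth and has bounded first derivatives. It is divergence free, because the $b_{i,l}$ are radial. Also $|W|\leqslant8\Lambda+4\leqslant V$. Integrating first in $y$, we see that $W$ has mean zero on every translate of $[0,1]^d$. Thus $\Delta=0$.

(Counting legs:) Consider a leg with steering vector $(\theta',\theta'',\theta''')$. Its $y$-component misses $D_i$ for at least one $i$, so $a_i(y(t))=1$ throughout the leg. In the $i$th layer of any wall, the $x$-component therefore satisfies

$$\dot x=\Lambda\frac{Jx}{|x|}+\theta'.$$

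By Lemma 7.1 and (7.1), the leg crosses no wall. Consequently it increases $\max\{s(x),0\}$ by at most $7$. A route with $n$ legs from the origin to a point $(x,0,0)$ with $|x|=L$ must satisfy

$$7n\geqslant\frac{\Lambda-1}{2}\log L\geqslant\frac{V}{40}\log L.\qquad■$$

The proof bounds $|x|$ on the entire reachable set. So the order of the lower bound is unchanged if the target is a ball of fixed radius, as in [12].

### 7.3. Steering in Finitely Many Planes

The next construction works in dimension three and covers every finite steering set.

THEOREM 7.3. *Let $d\geqslant3$ and $V>1$. Suppose that the steering set lies in the union of $k$ two-dimensional subspaces. Then there is a smooth current with $|W|\leqslant V$ and $\Delta=0$ such that*

$$N(L)\geqslant\frac{V-1}{14k}\log L\qquad\text{for all }L\geqslant1.$$

*Proof.* List the subspaces cyclically as $\Pi_1,\Pi_2,\dots$, with period $k$. Let $J_l$ be the map of Lemma 7.1 for $\Pi_l$, and let $n_l$ be a unit vector orthogonal to $\Pi_l$. Choose both periodically in $l$.

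Take a smooth odd function $g:R\to[-1,1]$ with $g=1$ on $[\frac12,\infty)$. Put $a_1(y)=g(\cos y)$ and $a_2(y)=g(\sin y)$. Both functions are periodic with mean zero, and at every $y$ at least one of them equals $\pm1$. With $\Lambda=V$ and the walls placed in $R^d$, define

$$W(p)=V\sum_{l\geqslant1}\sum_{i=1}^2a_i(n_l\cdot p)\,b_{i,l}(p)\frac{J_lp}{|p|}.$$

The field $J_lp$ is divergence free and tangent to the level sets of $|p|$ and of $n_l\cdot p$. Hence $\operatorname{div}W=0$. Also $W$ is smooth, $|W|\leqslant V$, and $DW$ is bounded.

Grouping the indices $l$ modulo $k$ writes $W$ as a sum of $2k$ fields $a(n\cdot p)Z(p)$, where $|Z|\leqslant V$ and $\|DZ\|\leqslant C/(1+|p|)$. The function $a$ has a bounded primitive $\tilde a$, and

$$a(n\cdot p)Z=\partial_n\big(\tilde a(n\cdot p)Z\big)-\tilde a(n\cdot p)\,\partial_nZ .$$

Over a cube of side $\ell$, each term on the right has integral $O(\ell^{d-1})$, uniformly in the position of the cube. Thus $\Delta=0$.

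Suppose that a leg with $\theta\in\Pi_l$ crosses the $l$th wall. Restrict it to a time interval during which it stays in that wall and passes from one boundary to the other. There the velocity lies in $\Pi_l$, so $n_l\cdot p$ is constant. For some $i$, the factor $a_i(n_l\cdot p)$ is therefore constantly $1$ or constantly $-1$. The passage through the $i$th layer contradicts Lemma 7.1 and (7.1).

So each leg is stopped by one of any $k$ consecutive walls. It increases $\max\{s(p),0\}$ by at most $4k+3\leqslant7k$. A route with $n$ legs from the origin to the sphere $|p|=L$ must have $7kn\geqslant\frac{V-1}{2}\log L$. ■

### 7.4. The Worst Case

Theorems 5.1, 7.2 and 7.3 determine the worst-case growth of $N(L)$, in both the distance and the speed of the current.

COROLLARY 7.4. *Let $\Theta$ be any steering set if $d\geqslant4$, or a finite steering set if $d=3$. There are constants $c_\Theta,C_\Theta>0$ such that, for every $V\geqslant20$,*

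$$c_\Theta V\leqslant\sup_W\ \limsup_{L\to\infty}\frac{N(L)}{\log L}\leqslant C_\Theta V,$$

*where the supremum is over all currents with $|W|\leqslant V$ and $\Delta<\rho$.* ■

Free steering in dimension three is not covered by the corollary. Theorem 5.1 applies to it, but neither lower bound does: the first construction uses two independent planes, and the second needs a separate wall for each plane of headings. We do not know whether $N(L)$ can be unbounded in that case.
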